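# Constraint-Based Learning of Gaussian Bayesian Networks at the Exact Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based algorithms recover a faithful Gaussian Bayesian network when the sample is large enough. We determine how large it must be. Consider networks with $p$ nodes and at most $d$ parents per node, in which edges and v-structures produce partial correlations of magnitude at least $\lambda$. When $p\to\infty$, $d\le\log_2p$ and $d=o(n)$, recovery of the equivalence class from $n$ observations has a sharp threshold at

$$\operatorname{artanh}\lambda=\operatorname{arcosh}(p^{2/n})+\operatorname{arcosh}(p^{1/n}).$$

Below the threshold, the worst-case error probability of every method tends to one. Above it, an explicit algorithm succeeds, and we find the optimal exponent of the error probability. The threshold does not depend on $d$, needs no bound on eigenvalues, and holds whether $\lambda$ is fixed, tends to zero or tends to one. We also find the optimal exponent for the number of skeleton errors in the small sample regime, and show that the PC algorithm can fail with nearly $p/\log p$ times the necessary number of observations.

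**Keywords:** Bayesian networks, constraint-based learning, strong faithfulness, sharp threshold

## 1. Introduction

A Bayesian network (BN) describes the conditional independences among a set of variables by a directed acyclic graph (DAG). Under faithfulness, observational data determine this graph up to an equivalence class, represented by a completed partially directed acyclic graph (CPDAG). Constraint-based methods such as the PC algorithm (Spirtes et al., 2001) estimate the CPDAG through conditional independence tests.

With limited data, the number of these tests becomes an obstacle, since one mistaken finding of independence removes a true edge. Mahdi and Mezey (2013) designed the light mutual min algorithm (LMM) to ease this problem. Their main theoretical result (their Lemmas 17 and 18) states that LMM recovers the skeleton and CPDAG of a fixed faithful Gaussian network as the sample size tends to infinity. Their evidence for small samples is experimental. This leaves open how many observations are needed, and how much of the cost of multiple testing is unavoidable.

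## 2. Contribution

We strengthen asymptotic correctness to an exact sample size threshold. We present an algorithm, penalized blanket elimination (PBE), and prove that it recovers the CPDAG from $(1+\delta)n^*$ observations, where $n^*$ solves the equation in the abstract and $\delta>0$ is arbitrary. We also prove that no method can do so from $(1-\delta)n^*$ observations. The lower bound uses only networks made of disjoint edges. To first order, therefore, conditioning, high degree nodes and edge orientation require no additional data.

To our knowledge, earlier optimality results under faithfulness concern polyforests and leave a constant factor undetermined. Our main new step is Lemma 14. It shows that, at every signal strength, the error exponent for omitting one true neighbor also controls all exchanges of true neighbors for false ones.

Sections 3 and 4 give definitions and earlier work. Section 5 describes the obstacles, Section 6 the algorithm, and Section 7 the theorems. All proofs are in the appendices.

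## 3. Definitions and Preliminaries

The data are $n$ independent observations of $X\sim N(0,\Sigma)$, where $\Sigma$ is positive definite and indexed by $V=\{1,\dots,p\}$. An unknown mean would cost one observation. We put $L=\log p$.

Let $\sigma(c|S)$ be the conditional standard deviation of $X_c$ given $X_S$. Let $\hat\sigma(c|S)$ be the Euclidean distance from the data column of $c$ to the span of the columns in $S$. Define

$$I(c,T|S)=\log\frac{\sigma(c|S)}{\sigma(c|S\cup T)},\qquad \hat I(c,T|S)=\log\frac{\hat\sigma(c|S)}{\hat\sigma(c|S\cup T)}.$$

For single variables, $I(u,v|S)=-\frac12\log(1-\rho_{uv|S}^2)$, where $\rho_{uv|S}$ is the partial correlation. The same identity holds for the sample quantities. We write $I_\lambda=-\frac12\log(1-\lambda^2)$.

**Definition 1 (Markov Blanket)** *The blanket $B$ of a node $c$ in a DAG consists of its parents, its children and the other parents of its children.*

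If $X$ is Markov to the DAG, then $X_c$ is independent of the remaining variables given $X_B$ (Lauritzen, 1996).

**Definition 2 (Model Class)** *For $d\ge1$ and $0<\lambda<1$, the class $\mathcal P(p,d,\lambda)$ consists of the pairs $(G,\Sigma)$ such that:*

- *A1: $X$ is Markov to the DAG $G$, and every node has at most $d$ parents.*
- *A2: If $u$ and $v$ are adjacent, then $|\rho_{uv|S}|\ge\lambda$ for every $S\subseteq V\setminus\{u,v\}$.*
- *A3: If $u\to w\leftarrow v$ is a v-structure (so $u,v$ are non-adjacent), then $|\rho_{uv|S}|\ge\lambda$ for every such $S$ containing $w$.*

A2 and A3 follow from $\lambda$-strong faithfulness (Zhang and Spirtes, 2003). They quantify adjacency faithfulness and the collider half of orientation faithfulness (Ramsey et al., 2006).

For $s,t\ge0$ let

$$g(s,t)=\log\cosh(\operatorname{arcosh}e^s+\operatorname{arcosh}e^t)=s+t+\log\Big(1+\sqrt{(1-e^{-2s})(1-e^{-2t})}\Big).$$

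This function is symmetric, continuous and strictly increasing in each argument, and $g(s,0)=s$. For $k\ge1$ we have $1-e^{-2ks}\le k(1-e^{-2s})$ and $\log(1+kx)\le k\log(1+x)$. Hence

$$g(ks,kt)\le k\,g(s,t).\tag{1}$$

**Definition 3 (Recovery Exponent)** *If $nI_\lambda\ge L$, then $\gamma=\gamma(n,p,\lambda)\ge0$ is the solution of*

$$g\big((1+\gamma)L/n,\ \gamma L/n\big)=I_\lambda.$$

*Otherwise $\gamma=0$. The threshold $n^*=n^*(p,\lambda)$ is the real value of $n$ at which $\gamma=1$.*

**Definition 4 (Terminal Node)** *A node $c$ is terminal if it is not a parent in any v-structure, and any two non-adjacent neighbors of $c$ are both parents of $c$.*

A childless node is terminal, so every nonempty DAG has a terminal node.

**Theorem 5 (Verma and Pearl, 1990)** *Markov equivalence of two DAGs holds exactly when their skeletons and their v-structures coincide.*

## 4. Guarantees for Constraint-Based Algorithms

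Kalisch and Bühlmann (2007) proved high-dimensional consistency of PC under strong faithfulness, with partial correlations also bounded away from one. Their union bound over conditioning sets of size at most $m$ leads to a sample size of order $m\log p/\lambda^2$.

Wang et al. (2024) showed that the optimal order for Gaussian polytrees is $\log p/\lambda^2$, with a lower bound constant of at most $1/8$. Gao et al. (2025) extended this to polyforests with other distributions. These two papers assume faithfulness only for conditioning sets of size at most one. Our upper bound, like the assumption of Kalisch and Bühlmann, involves sets of all sizes.

Bounds up to constant factors or polynomial factors in the degree are also known for DAGs with equal noise variances (Gao et al., 2022; Daskalakis et al., 2025) and for undirected models (Misra et al., 2020; Kelner et al., 2020). Other work minimizes the number of tests, assuming that they are answered correctly (Mokhtarian et al., 2021; Franquesa Monés et al., 2026). Exact phase diagrams are known for sparse normal means and certain regression designs (see Jin and Ke, 2014). Our formula reduces to the normal means diagram as $\lambda\to0$.

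## 5. Difficulties when Learning at the Threshold

### 5.1 Multiple Testing in Dense Regions

Mahdi and Mezey observed that testing all subsets of neighbors tends to delete true edges between high degree nodes. This effect is large enough to rule out reaching the threshold through a better analysis of PC.

**Proposition 6** *Let $p\to\infty$ through even values, let $\lambda=1/(4(p-2))$, and let $p^2\le n=o(p^3)$. Run PC with any deterministic cutoff for $|\hat\rho_{uv|S}|$ and no cap on $|S|$. Its worst-case probability of a skeleton error over $\mathcal P(p,2,\lambda)$ tends to one.*

For this $\lambda$, the threshold $n^*$ is only of order $p^2\log p$.

### 5.2 False Neighbors that Imitate True Ones

Without eigenvalue bounds, many variables can be close substitutes for a true neighbor. A direct union bound over them loses a constant factor, because it counts the same unlucky fluctuation of the true neighbor once per substitute. For fixed $\lambda$ there is a further difficulty. The sample size is then of order $\log p$, so the relevant fluctuations of a sample correlation have constant size, and normal approximations give the wrong exponent.

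## 6. Methods: Penalized Blanket Elimination (PBE)

PBE repeatedly finds a terminal node and removes it. It takes $d$ and a constant $\beta>1$, and does not use $\lambda$. Put

$$\tau=(1+\beta)L/n,\qquad b=\beta L/n,\qquad q=2d+1.$$

### 6.1 Selecting a Blanket

For a set $W$ of remaining nodes and $c\in W$, let $\hat B(W,c)$ minimize

$$\operatorname{score}(S)=\log\hat\sigma(c|S)+\tau|S|\quad\text{over } S\subseteq W\setminus\{c\},\ |S|\le q.\tag{2}$$

Penalties of this form go back to Foster and George (1994) and Chen and Chen (2008).

### 6.2 Testing for a Terminal Node

A *local triple* for $(c,B)$ is a triple $(u,v,S)$ with $u\ne v$, $u,v\notin S$ and

$$c\in\{u,v\}\cup S\subseteq B\cup\{c\}.$$

Let $J(c,B)$ be the minimum of $\hat I(u,v|S)$ over local triples, with $J(c,\emptyset)=\infty$.

The two steps use different cutoffs. Selection must reject about $p$ false candidates and uses the high cutoff $\tau$. The terminal test must confirm about $2^d$ dependences and uses the low cutoff $b$.

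### 6.3 Recovering the Equivalence Class

**Algorithm 1: PBE**

1. Set $W=Q=V$, and let $\hat G$ have no edges.
2. While $Q\neq\emptyset$, remove its smallest element $c$ and *examine* it:
   - Compute $\hat B=\hat B(W,c)$.
   - If $|\hat B|\le d$ and $J(c,\hat B)>b$, *accept* $c$: make $\hat B$ its parent set in $\hat G$, delete $c$ from $W$, and add $\hat B$ to $Q$.
3. Return the CPDAG of $\hat G$.

Definition 4 is the elimination condition of Dor and Tarsi (1992). Recursive elimination by tests inside a blanket is due to Mokhtarian et al. (2021), and our terminal test adapts their removability tests.

### 6.4 Complexity Analysis

Each acceptance adds at most $d$ nodes to $Q$, so there are at most $p(d+1)$ examinations. Each uses $O(p^{2d+1})$ regressions and at most $d^22^d$ tests. The running time is polynomial for fixed $d$.

## 7. Guarantees and Comparison

In this section $p\to\infty$, and $n,d,\lambda$ may depend on $p$.

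### 7.1 CPDAG Recovery

**Theorem 7 (Correctness of PBE)** *Suppose that $d\le\log_2p$, $d=o(n)$ and $1<\beta<\liminf\gamma$. Uniformly over $\mathcal P(p,d,\lambda)$, PBE returns the CPDAG of $G$ except with probability at most $p^{1-\beta+o(1)}$.*

Let $R$ be the infimum, over all estimators, of the worst-case probability of returning a wrong CPDAG on $\mathcal P(p,d,\lambda)$.

**Theorem 8 (Exact Threshold and Exponent)** *Suppose that $d\le\log_2p$ and $d=o(n)$.*

1. *If $\gamma\to\gamma_0<1$, then $R\to1$.*
2. *If $\gamma\to\gamma_0\in(1,\infty)$, then $R=p^{1-\gamma_0+o(1)}$.*
3. *For fixed $\delta\in(0,1)$, $R\to1$ if $n\le(1-\delta)n^*$, and $R\to0$ if $n\ge(1+\delta)n^*$.*

The ratio $n^*/\log p$ depends only on $\lambda$. Its asymptotic and approximate values are:

| $\lambda$ | $\to0$ | 0.1 | 0.3 | 0.5 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| $n^*/\log p$ | $(6+4\sqrt2)/\lambda^2$ | 1158 | 122 | 39 | 5.9 | $3/I_\lambda$ |

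Theorem 7 also gives PBE the guarantee that Mahdi and Mezey state for LMM. Its proof uses $p$ only as an upper bound on the number of nodes, and a fixed faithful network satisfies A1–A3 for some fixed $d$ and $\lambda$. Running PBE with $L=\log n$ then gives $\gamma\to\infty$ and error probability at most $n^{1-\beta+o(1)}$.

### 7.2 Skeleton Recovery

When the sample size is subpolynomial in $p$, the same exponent describes what can be learned below the threshold.

**Theorem 9 (Number of Skeleton Errors)** *Suppose that $d$ is fixed, $\lambda=p^{-o(1)}$, $n\to\infty$ and $\gamma\to\gamma_0\in[0,\infty)$. The minimax expected number of missing or false skeleton edges over $\mathcal P(p,d,\lambda)$ is $p^{1-\gamma_0+o(1)}$.*

The fraction of wrong edges thus begins to decay polynomially at $n=\log p/I_\lambda$, and the last errors disappear at $n^*$.

## 8. Conclusion

For $d\le\log_2p$ and $d=o(n)$, a strongly faithful Gaussian BN can be learned with the same first-order sample size and error exponent as a set of disjoint edges. We have not determined the threshold for larger $d$, or under faithfulness restricted to small conditioning sets. Whether the exhaustive search in (2) can be avoided also remains open.

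## Appendix A. Proof of Correctness

Throughout this appendix, $0<\beta<\liminf\gamma$, and the cap $q$ in (2) is any integer with $q\ge d$, $q=o(n)$ and $q=p^{o(1)}$. Fix $\beta'\in(\beta,\liminf\gamma)$ and put

$$a=(1+\beta')L/n,\qquad N=n-q-1=(1-o(1))n.$$

For large $p$, Definition 3 and (1) give

$$g(ka,kb)\le kI_\lambda\qquad(k\ge1).\tag{3}$$

All $o(1)$ terms are uniform over the model class.

### A.1 Sample Correlations

The law of $\Delta$ below is the two-dimensional case of Mauchly's (1940) sphericity statistic.

**Lemma 10** *Let $H$ be a two-dimensional space of centered Gaussian variables, observed $\nu\ge2$ times. Let $e^{2D}\ge1$ be the ratio of the eigenvalues of the sample Gram matrix in an orthonormal basis of $H$, and let $\Delta=\log\cosh D$. Then $(\nu-1)\Delta$ is standard exponential.*

*If linearly independent $x,y\in H$ have correlation $\tanh z$ and sample correlation $\tanh\hat z$, then*

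$$\sinh\hat z=\sinh z\cosh D+\cosh z\sinh D\cos\phi,\tag{4}$$

*where $\phi$ is a uniform angle independent of $D$. Moreover:*

*(i) if $I(x,y)=0$, then $\hat I(x,y)\le\Delta$;*

*(ii) if $I(x,y)\ge g(s,t)$ and $\Delta<t$, then $\hat I(x,y)>s$.*

**Proof** The Gram matrix is standard Wishart. Its eigenvalue density is proportional to $(l_1l_2)^{(\nu-3)/2}|l_1-l_2|e^{-(l_1+l_2)/2}$, and its eigenvectors are uniformly oriented and independent of the eigenvalues. Substitute $l_{1,2}=re^{\pm D}$ and integrate out $r$. The density of $D$ is proportional to $\sinh D(\cosh D)^{-\nu}$, which gives the law of $\Delta$.

Let $K_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $K_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. After standardizing $x$ and $y$, their covariance matrix is proportional to $e^{zK_1}$. Their Gram matrix, scaled to determinant one, is therefore

$$e^{zK_1/2}\big[\cosh D\cdot\mathrm{Id}+\sinh D(\cos\phi\,K_1+\sin\phi\,K_2)\big]e^{zK_1/2}.$$

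Its off-diagonal entry is $\sinh\hat z$. Since $K_1$ and $K_2$ anticommute, expanding gives (4). Hence $|\hat z-z|\le D$. Claims (i) and (ii) follow because $I=\log\cosh z$ and $\hat I=\log\cosh\hat z$. ∎

**Lemma 11** *Fix disjoint $\{u\},T,S$ with $|S\cup T|\le q$, and let $s,t>0$.*

*(i) If $|T|=1$ and $I(u,T|S)=0$, then $P(\hat I(u,T|S)>t)\le e^{-Nt}$.*

*(ii) If $I(u,T|S)\ge g(s,t)$, then $P(\hat I(u,T|S)\le s)\le e^{-Nt}$.*

**Proof** Population residuals given $X_S$ are independent of $X_S$. Projecting their data columns orthogonally to the columns in $S$ thus leaves $n-|S|$ independent observations (Fisher, 1924). For $|T|=1$, apply Lemma 10. For general $T$ in (ii), replace $X_T$ by the single variable $E[X_u|X_{S\cup T}]$. This preserves $I$ and cannot increase $\hat I$. ∎

**Lemma 12** *Let $\omega$ be uniform on the unit sphere of $\mathbb R^\nu$, and let $F$ be a fixed subspace of dimension at most $h<\nu$. Then $-(\nu-h)\log\operatorname{dist}(\omega,F)$ is stochastically at most a sum of $h$ independent standard exponentials.*

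**Proof** Enlarge $F$ to dimension $h$. The squared distance is distributed as a product of independent variables $Z_i\sim\mathrm{Beta}((\nu-i)/2,1/2)$, $1\le i\le h$. Each $Z_i$ is stochastically larger than a $\mathrm{Beta}((\nu-i)/2,1)$ variable. Hence $P(-\frac12\log Z_i\ge t)\le e^{-(\nu-i)t}$. ∎

### A.2 Correctness of Blanket Selection

Call $W\subseteq V$ *admissible* if the induced graph $G[W]$ and the law of $X_W$ satisfy A1–A3. In Lemmas 13–16, $W$ is a fixed admissible set, $c\in W$, and $B$ is the blanket of $c$ in $G[W]$.

**Lemma 13** *Let $S\subseteq W\setminus\{c\}$. List $B\setminus S$ with the neighbors of $c$ first, and let $T$ consist of the first $k$ elements. Then $I(c,T|S)\ge kI_\lambda$.*

**Proof** Add the elements of $T$ to $S$ in order. By A2, each neighbor reduces $\log\sigma(c|\cdot)$ by at least $I_\lambda$. When a non-neighbor is added, its common child with $c$ is already in the conditioning set, so A3 gives the same reduction. ∎

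**Lemma 14** *If $|B|\le q$, then $P(\hat B(W,c)\ne B)\le p^{-\beta+o(1)}$.*

**Proof** As is usual for subset selection (e.g., Wainwright, 2009), classify each competitor $S\ne B$ by

$$M=B\setminus S,\qquad k=|M|,\qquad j=|S\setminus B|.$$

There are at most $q^kp^j$ competitors with given $(k,j)$.

*Step 1: competitors with $j=0$.* By Lemma 13, (3) and Lemma 11, $\hat I(c,M|S)>ka>k\tau$ except with probability $e^{-Nkb}$. In that case $S$ has a higher score than $B$. The exceptional probabilities sum to at most

$$\sum_{k\ge1}q^ke^{-Nkb}=p^{-\beta+o(1)}.\tag{5}$$

*Step 2: the fluctuation shared by all competitors that omit $M$.* Fix $M\subseteq B$ and let $U=W\setminus(M\cup\{c\})$. Write

$$X_c=f+y+\varepsilon,\qquad f=E[X_c|X_U],\qquad \varepsilon=X_c-E[X_c|X_{W\setminus\{c\}}],$$

and put $w=y+\varepsilon$. Then $X_U$, $y$ and $\varepsilon$ are independent. We use the same letters for their data columns.

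Condition on the columns in $U$. Let $\Pi$ be the orthogonal projection onto the complement of the span of the columns in $B\setminus M$. Its range has dimension $\nu=n-|B\setminus M|$. In an orthonormal basis of this range, $(\Pi y,\Pi\varepsilon)$ consists of $\nu$ independent observations of $(y,\varepsilon)$.

Suppose $k\ge1$, and let $\Delta_M$ be the variable of Lemma 10 for these observations. By Lemma 13 and (3),

$$I(w,y)=I(c,M|U)\ge g(ka,kb).$$

The vectors $\Pi w$ and $\Pi\varepsilon$ are at equal distance from the line through $\Pi y$. On the event $\Delta_M<kb$, both parts of Lemma 10 therefore give

$$\log\frac{\|\Pi w\|}{\|\Pi\varepsilon\|}=\hat I(w,y)-\hat I(\varepsilon,y)\ge ka-\Delta_M,\tag{6}$$

where $\hat I$ is computed from the projected columns. The probability that $\Delta_M\ge|M|b$ for some nonempty $M$ is at most (5). This event is counted once for each $M$, regardless of the false variables in $S$.

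For $M=\emptyset$ we have $w=\varepsilon$. The outer inequality in (6) then holds with $\Delta_\emptyset=0$.

*Step 3: the gain from false variables.* Let $S$ omit $M$ and have $j\ge1$. Let $F_S$ be spanned by $\Pi f$ and the projected columns in $S\setminus B$. This space has dimension at most $j+1$ and is determined by the columns in $U$. Put

$$\Gamma_S=-\log\operatorname{dist}\big(\Pi w/\|\Pi w\|,F_S\big).$$

Then $\hat\sigma(c|S)\ge\|\Pi w\|e^{-\Gamma_S}$. Since $X_c-\varepsilon$ is a linear function of $X_B$, we also have $\hat\sigma(c|B)\le\|\Pi\varepsilon\|$. Outside the exceptional event of Step 2, it follows that

$$\operatorname{score}(S)-\operatorname{score}(B)\ge j\tau+k(a-\tau)-\Delta_M-\Gamma_S.\tag{7}$$

By rotational invariance, the direction of $\Pi w$ is uniform and independent of the Gram matrix of $(\Pi y,\Pi\varepsilon)$. Thus $\Gamma_S$ and $\Delta_M$ are independent given the columns in $U$. Also $\nu-j-1=n-|S|-1\ge N$. By Lemmas 10 and 12, $N(\Delta_M+\Gamma_S)$ is stochastically at most a sum of $j+2$ independent standard exponentials. The exponential Markov inequality at parameter $1-1/L$ yields

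$$P(\Delta_M+\Gamma_S\ge t)\le L^{j+2}e^{-\kappa nt},\qquad \kappa=(1-1/L)N/n\to1.$$

The probability that the right side of (7) is nonpositive for some $S$ is therefore at most

$$L^2\sum_{k\ge0}\big(qp^{-\kappa(\beta'-\beta)}\big)^k\sum_{j\ge1}\big(Lp^{1-\kappa(1+\beta)}\big)^j=p^{-\beta+o(1)}.$$

Adding the two contributions bounded by (5) completes the proof. ∎

**Lemma 15** *If $\beta>1$, $q=2d+1$ and $|B|>q$, then $P(|\hat B(W,c)|\le d)\le p^{-\beta+o(1)}$.*

**Proof** For each $S$ of size $s\le d$, take the set $T$ of Lemma 13 with $k=s+1$. Then $|S\cup T|\le q$. By (3) and Lemma 11, $S\cup T$ has a lower score than $S$ except with probability $e^{-N(s+1)b}$. Since $\beta>1$, we have $\sum_{s\ge0}p^se^{-N(s+1)b}=p^{-\beta+o(1)}$. ∎

### A.3 Correctness of CPDAG Recovery

**Lemma 16** *If $c$ is not terminal in $G[W]$, some local triple for $(c,B)$ has $I=0$. If $c$ is terminal, then:*

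1. *$B$ is the set of neighbors of $c$, $|B|\le d$, and every local triple has $I\ge I_\lambda$;*
2. *$W\setminus\{c\}$ is admissible;*
3. *every non-terminal node outside $B$ stays non-terminal when $c$ is deleted.*

**Proof** Suppose that $c\to w\leftarrow u$ is a v-structure. Let $A$ consist of $c$, $u$ and their ancestors in $G[W]$. Then $X_A$ is Markov to $G[A]$. By acyclicity, $A$ contains no common child of $c$ and $u$. The blanket $S$ of $c$ in $G[A]$ thus lies in $B\setminus\{u\}$, and $I(c,u|S)=0$.

Suppose instead that $u,v$ are non-adjacent neighbors of $c$ and are not both parents of $c$. The later of them in a topological order, say $v$, is a child of $c$. Its parent set $S$ satisfies $c\in S\subseteq B\cup\{c\}$, and $I(u,v|S)=0$.

Now let $c$ be terminal. A non-neighbor in $B$ would make $c$ a parent in a v-structure, so $B$ is the neighbor set. If $c$ has no child, then $|B|\le d$. Otherwise its last child in a topological order has $c$ and all other members of $B$ as parents, so again $|B|\le d$. In a local triple, either $u,v$ are adjacent, or $u\to c\leftarrow v$ is a v-structure with $c\in S$. A2 and A3 give claim 1.

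Redirect all edges at $c$ towards $c$. This preserves acyclicity, the skeleton and the v-structures. By Theorem 5, $X_W$ is Markov to the new graph. Deleting the now childless node $c$ shows that $X_{W\setminus\{c\}}$ is Markov to $G[W\setminus\{c\}]$. The remaining conditions pass to induced subgraphs, which proves claim 2.

A node fails to be terminal because of two of its neighbors, or because of a child and another parent in a v-structure. For a node outside $B$, the terminal node $c$ can play none of these roles. This proves claim 3. ∎

**Proof of Theorem 7** Consider the ideal run, which accepts exactly the terminal nodes it examines and uses their true blankets. By Lemma 16, $W$ stays admissible and every node of $W\setminus Q$ is non-terminal. Since a nonempty DAG has a terminal node, this run removes all nodes.

Its output has the skeleton of $G$. Consider a path on three nodes with non-adjacent ends, and the first of these nodes to be removed. If it is an end, the path is a v-structure in neither $G$ nor $\hat G$. If it is the middle node, the path is a v-structure in both. By Theorem 5, the output is the correct CPDAG.

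The ideal run examines a deterministic list of at most $p(d+1)$ pairs $(W,c)$. Fix one pair. By Lemmas 14 and 15, except with probability $p^{-\beta+o(1)}$, either $\hat B=B$, or both sets have more than $d$ elements. If $|B|>d$, the node is non-terminal and is then correctly rejected.

Let $|B|\le d$. If $c$ is not terminal, Lemmas 16 and 11(i) give

$$P(J(c,B)>b)\le e^{-Nb}=p^{-\beta+o(1)}.$$

If $c$ is terminal, Lemma 11(ii) and $I_\lambda\ge g(b,a)$ give

$$P(J(c,B)\le b)\le d^22^de^{-Na}\le p^{-\beta+o(1)},$$

where we used $2^d\le p$. If no examination on the list fails, PBE follows the ideal run. A union bound finishes the proof. ∎

### A.4 Upper Bound for Skeleton Recovery

We prove the upper bound in Theorem 9. For $\gamma_0=0$, the empty graph makes at most $pd$ errors. Let $0<\beta<\gamma_0$.

We first bound the blanket sizes. By A1, $\Sigma^{-1}$ is a sum of matrices $\theta\theta^\top$, where each $\theta$ has at most $d+1$ nonzero entries. By Cauchy–Schwarz, its rescaling $\Omega$ to unit diagonal satisfies $\Omega\preceq(d+1)\mathrm{Id}$. Hence $(\Omega^2)_{cc}\le d+1$, that is, $\sum_{u\ne c}\Omega_{uc}^2\le d$. Now $|\Omega_{uc}|$ is the absolute partial correlation given all other variables. By A2 and A3, every blanket therefore has at most $q=\lfloor d/\lambda^2\rfloor$ elements.

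This $q$ is $p^{o(1)}$. It is also $o(n)$: if $\lambda\le1/2$, then $n\lambda^2\ge nI_\lambda\ge L$, and otherwise $q\le4d$.

Compute $\hat B_c=\hat B(V,c)$ for every $c$ with this cap. Join $u$ and $c$ when $u\in\hat B_c$, $c\in\hat B_u$, and $\hat I(u,c|S)>b$ for all $S\subseteq(\hat B_u\cup\hat B_c)\setminus\{u,c\}$ with $|S|\le d$.

A node with a wrong blanket is incident to at most $2q$ errors. By Lemma 14, these contribute at most $p^{1-\beta+o(1)}$ in expectation. Any other error concerns one of at most $pq$ pairs that lie in each other's true blankets. A non-adjacent pair is separated by the parents of its later node, so it contributes at most $e^{-Nb}$. An adjacent pair contributes at most $(2q+1)^de^{-Na}$. The total is at most $p^{1-\beta+o(1)}$, and $\beta<\gamma_0$ was arbitrary. ∎

## Appendix B. Proof of Optimality

Here $n\to\infty$ and $\gamma\to\gamma_0<\infty$.

Draw a matching $\mu$ on $V$ with probability proportional to $p^{-|\mu|}$. Give each matched pair correlation $\lambda$, and make different components independent. With any orientation and any variances, this model belongs to $\mathcal P(p,1,\lambda)$, and its CPDAG is $\mu$. For $k+1\le p/10$,

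$$\frac{P(|\mu|=k+1)}{P(|\mu|=k)}=\frac{\binom{p-2k}{2}}{(k+1)p}\ge2.$$

Consequently $P(|\mu|\ge p/20)\to1$.

We remove the column lengths by the usual invariance argument. Draw the log standard deviations independently and uniformly from $[-T,T]$. Given $\mu$ and the unscaled data, the observed log lengths are uniform on a translate of $[-T,T]^p$. For fixed $n,p$, the expected total variation distance to the untranslated law tends to zero as $T\to\infty$. Each of our two minimax risks is thus at least the Bayes risk when only the column directions are observed.

Integrating out the two lengths shows that the directions of a matched pair have density $\ell(\hat\rho)$ relative to the uniform law, where

$$\ell(r)=(1-\lambda^2)^{n/2}\,\frac{\int_0^\infty(\cosh t-\lambda r)^{-n}\,dt}{\int_0^\infty(\cosh t)^{-n}\,dt}$$

(Fisher, 1915). The posterior probability of $\mu$ is proportional to $\prod_{\{u,v\}\in\mu}\ell(\hat\rho_{uv})/p$.

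**Lemma 17** *For a matched pair, $\alpha:=P(\ell(\hat\rho)<p)\ge p^{-\gamma_0-o(1)}$.*

**Proof** Fix $\delta>0$. Put $z=\operatorname{artanh}\lambda$ and $x_i=\operatorname{arcosh}p^{(\gamma+i\delta)/n}$ for $i=0,1,2$. By Definition 3, $z\ge x_0$ and $\cosh(z-x_0)\le p^{(1+\gamma)/n}$. For $r\ge0$ we have $\cosh t-\lambda r\ge(1-\lambda r)\cosh t$, so

$$\ell(\tanh(z-x_0))\le\Big(\frac{\cosh(z-x_0)}{\cosh x_0}\Big)^n\le p.$$

Since $\ell$ is strictly increasing, $\alpha\ge P(\hat z<z-x_0)$.

By Lemma 10, the event $x_1\le D\le x_2$ has probability $p^{-\gamma_0-\delta+o(1)}$. On this event, (4) gives

$$\sinh\hat z\le\sinh(z-x_1)+(1+\cos\phi)\cosh z\sinh x_2.$$

Also $\sinh(z-x_0)-\sinh(z-x_1)\ge(x_1-x_0)e^{-x_1}\cosh z$. It therefore suffices that

$$1+\cos\phi<(x_1-x_0)e^{-x_1}/\sinh x_2.\tag{8}$$

We have $(x_1-x_0)\tanh x_2\ge\delta L/n$, $\tanh^2x_2\le2(\gamma+2\delta)L/n$ and $e^{x_1}\le2\cosh x_2$. The right side of (8) is thus at least

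$$\frac{\delta}{4(\gamma+2\delta)\cosh^2x_2}=p^{-o(1)},$$

because $n\to\infty$. The angle $\phi$ is uniform and independent of $D$, so (8) holds with conditional probability at least $p^{-o(1)}$. Finally let $\delta\to0$. ∎

**Proof of Theorem 8** The Bayes rule returns a posterior mode. If a true edge has $\ell<p$, deleting it increases the posterior, so the rule errs. Given $\mu$, these events are independent across edges. Hence

$$R\ge1-E(1-\alpha)^{|\mu|}\ge(1-o(1))(1-e^{-\alpha p/20}).$$

Lemma 17 gives claim 1 and the lower bound in claim 2. The upper bound follows from Theorem 7 as $\beta\uparrow\gamma_0$.

For claim 3, write $n=sn^*$. Comparing $g((1+s)L/n,sL/n)$ with $g(2L/n^*,L/n^*)=I_\lambda$ shows that $\gamma\le s$ when $s\le1$, and $\gamma\ge s$ when $s\ge1$. Apply claim 1 along subsequences in the first case, and Theorem 7 in the second. ∎

**Proof of the lower bound in Theorem 9** For the decision on a pair $\{u,v\}$, reveal all other edges of $\mu$. This can only reduce the Bayes risk. If neither endpoint is matched elsewhere, the posterior odds of the edge are $\ell(\hat\rho_{uv})/p$. The optimal decision therefore errs with probability at least $\alpha P(\{u,v\}\in\mu)$. Summing over pairs gives $\alpha E|\mu|\ge p^{1-\gamma_0-o(1)}$. ∎

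## Appendix C. Effect of Multiple Testing on the PC Algorithm

**Proof of Proposition 6** Let $\mathcal E$ be the sample covariance minus the true covariance, viewed as a bilinear form on the span of the variables, normed by standard deviation. With probability tending to one, $\|\mathcal E\|=O(\sqrt{p/n})$ (Davidson and Szarek, 2001).

Let $r_u,r_v$ be the population residuals given $S$. For variables of bounded variance, the Schur complement formula shows that the sample partial covariance is

$$\operatorname{Cov}(r_u,r_v)+\mathcal E(r_u,r_v)+O(p/n),\tag{9}$$

uniformly in $u,v,S$. Here $p/n\le n^{-1/2}$. Sample partial variances are uniformly $1+o(1)$ times their population values.

*Cutoff at most $\frac12\sqrt{L/n}$.* Take independent standard variables. With probability tending to one, one of $p/2$ disjoint pairs has $|\mathcal E(X_u,X_v)|\ge\sqrt{L/n}$. By (9), this false edge survives every test.

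*Larger cutoff.* Put $k=p-2$ and $\theta=\frac12+2\lambda$. Let $(X_1,X_2)$ have precision matrix $\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix}$, and give these two adjacent nodes the common children

$$Y_i=(X_1+X_2)/\sqrt k+\varepsilon_i,\qquad1\le i\le k,$$

with independent standard noises. The in-degree is two and there are no v-structures.

Given $j$ children, the precision matrix of $(X_1,X_2)$ has diagonal $1+j/k$ and off-diagonal $j/k-\theta$. Their partial correlation thus has magnitude at least $\lambda$, and it is $O(\lambda)$ at $j=k/2$. These matrices have equal diagonal entries and eigenvalues bounded away from zero and infinity. Hence every partial correlation along an edge into a child is of order $k^{-1/2}$, and A2 holds for large $p$.

Let $S$ be a set of $k/2$ children. Put $Z=(X_1+X_2)/\sqrt2$ and $\zeta_S=(k/2)^{-1/2}\sum_{i\in S}\varepsilon_i$. The residuals are $r_i=X_i-h(Z+\zeta_S)$ for $i=1,2$, where $h$ does not depend on $S$ and $h\to\sqrt2/3$. So

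$$\mathcal E(r_1,r_2)=\mathcal E(X_1-hZ,X_2-hZ)-h(\sqrt2-2h)\mathcal E(Z,\zeta_S)+h^2\mathcal E(\zeta_S,\zeta_S).$$

The components of the columns $\varepsilon_i$ along the column $Z$ are independent standard normals, and are independent of the orthogonal components. Let $S_+$ and $S_-$ index their upper and lower halves. For these two sets, the middle term has order $\sqrt{k/n}$ and opposite signs, with probability tending to one. The other terms are $O_P(n^{-1/2}+k/n)$. Since $\lambda=o(\sqrt{k/n})$, the quantity (9) has opposite signs at $S_+$ and $S_-$.

Move from $S_+$ to $S_-$ by exchanging one child at a time. Each exchange moves the residuals by $O(k^{-1/2})$, so it changes (9) by $O(n^{-1/2})$. Some $S$ on this path therefore has $|\hat\rho_{12|S}|=O(n^{-1/2})$, which is below the cutoff. Unless PC deletes a true edge earlier, it reaches this test and deletes the edge between 1 and 2. ∎
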